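\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Pe}{\mathcal{P}_{\mathrm{e}}}
\newcommand{\Ig}{I_{\mathrm{GMI},g}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uZ}{\underline{Z}}

\begin{document}

\title{A Volume Approach to Nearest Neighbor Decoding with Processed Channel Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor decoding of a Gaussian random codebook from a processed channel output is revisited. Zhang, Wang, Shen, and Liang showed that the conditional expectation is the best processing function, and that it achieves the generalized mutual information $\frac12\log(P/\mathsf{mmse})$. A short, self-contained proof of this theorem is given. It rests on one inequality, obtained by comparing the volumes of two balls: a centered white Gaussian vector in $\mathbb{R}^N$ falls within distance $r$ of a point $v$ with probability at most $(r/\|v\|)^N$. No moment generating function, auxiliary channel, or general coding theorem is needed. A second volume comparison yields the strong converse for the codebook ensemble. Channels with memory and complex channels are also discussed.
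\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver facing a strongly nonlinear channel can keep its nearest neighbor decoder and simply pass each output symbol through a function $g$ before decoding. Zhang, Wang, Shen, and Liang \cite{zwsl} determined how well this works for a Gaussian codebook of power $P$. Their main theorem \cite[Props. 1 and 3]{zwsl} has two parts. First, each $g$ achieves the generalized mutual information (GMI) $-\frac12\log(1-\Delta_g)$, where $\Delta_g$ is the squared normalized correlation between the input and the processed output. Second, the best $g$ is the minimum mean squared error (MMSE) estimator of the input, whose rate is $\frac12\log(P/\mathsf{mmse})$.

The work lies in the first part. The proof in \cite{zwsl}, following \cite{lapidoth02,zhang12}, applies a Chernoff bound to the metric of a wrong codeword, evaluates a noncentral chi-squared moment generating function, and maximizes the resulting exponent over two parameters. Yet the answer is just the logarithm of a ratio of two lengths. Can that ratio be read directly from the decoding rule?

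In this paper we show that it can. If the processed output block is $v$, and the scaled transmitted codeword lies at distance $r$ from it, then a wrong codeword comes as close with probability at most $(r/\|v\|)^N$. We obtain this by averaging over the \emph{center} of the decoding ball, so the Gaussian measure of that ball never has to be computed. What remains is least squares.

Section \ref{sec:main} treats memoryless channels. The complete proof of the theorem occupies Sections \ref{subsec:rate} and \ref{subsec:optimal}, and includes the case of linear processing \cite[Prop. 2]{zwsl}. Section \ref{subsec:converse} proves in addition that the ensemble supports no higher rate, a fact for which \cite{zwsl} refers to \cite{lapidoth02}. Section \ref{sec:extensions} discusses extensions, and Section \ref{sec:conclusion} gives closing remarks. The Appendix, which none of the proofs uses, checks agreement with the variational expression of the GMI. Logarithms are natural and rates are in nats.

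Several other derivations are known. Later generalizations of the theorem \cite{wang22,liu26} retain the moment generating function method. The simplest earlier treatment that we know is Kramer's \cite[Secs. I-D and III-A]{kramer23}, which replaces the two-parameter maximization by a comparison with a Gaussian auxiliary channel, or by completing a square. It still takes achievability from the general GMI coding theorem, and evaluates the GMI through a Gaussian integral. Lemma \ref{lem:ball} below replaces the coding theorem, the integral, and the auxiliary channel together. For additive noise, Lapidoth \cite{lapidoth96} uses rotational symmetry to reduce the problem to Gaussian noise, where the known coding theorem and its converse are invoked; see also \cite[Thm. 3.9]{scarlett20}. Lomnitz and Feder \cite{lomnitz11} attain a rate of the same form with a different decoder, which maximizes the empirical correlation.

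Our ingredients are classical. Counting by volume goes back to Shannon \cite{shannon49}, and our averaging step is that of the sphere covering converse in rate-distortion theory (see, e.g., \cite{kostina12}). The monotonicity used in Lemma \ref{lem:ball} also appears in that literature \cite{lapidoth97}, \cite[Sec. 6.3.4]{zhou23}. Lemma \ref{lem:cone} is a crude form of the spherical cap estimates in \cite{shannon59}. The optimization over $g$ is R\'enyi's Cauchy--Schwarz argument \cite{renyi59}, as in \cite{zwsl}, and we write it out. The contribution is the use of Lemma \ref{lem:ball} as the entire pairwise error analysis. We are not aware of an earlier proof along these lines, although the inequality itself may well be folklore.

\section{Memoryless Channels}
\label{sec:main}

Consider a memoryless channel with real input and an arbitrary output alphabet. Let $X\sim\mathcal{N}(0,P)$ with $P>0$, and let $Y$ be the corresponding output. As in \cite{zwsl}, transmission takes place under two conditions.

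(C1) For rate $R>0$ and length $N$, the codebook consists of $M=\lceil e^{NR}\rceil$ independent vectors $\uX(1),\ldots,\uX(M)$, each with law $\mathcal{N}(\mathbf{0},P\mathbf{I}_N)$.

(C2) A real measurable function $g$ with $\E[g(Y)^2]<\infty$ and a real scaling parameter $a$ are fixed. The decoder forms $\uV=[g(Y_1),\ldots,g(Y_N)]$ and selects a message $m$ minimizing
\begin{equation}
D(m)=\|\uV-a\uX(m)\|^2,
\end{equation}
with ties broken uniformly at random.

Let $\Pe$ be the error probability averaged over messages and codebooks. A value $I$ is called achievable if $\Pe\to0$ as $N\to\infty$ whenever $0<R<I$. By symmetry we assume that message $1$ is sent, and write $\uX=\uX(1)$ and $V=g(Y)$. The coordinate pairs of $(\uX,\uV)$ are then independent and identically distributed (i.i.d.) copies of $(X,V)$, and the wrong codewords are independent of $(\uX,\uV)$.

\subsection{A Volume Inequality and the Achievable Rate Formula}
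\label{subsec:rate}

Denote by $\omega_N$ the volume of the unit ball in $\mathbb{R}^N$.

\begin{lem}
\label{lem:ball}
Let $\uZ\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}_N)$ with $\sigma>0$. For every nonzero $v\in\mathbb{R}^N$ and every $r\geq0$,
\begin{equation}
\Prb\left[\|\uZ-v\|\leq r\right]\leq\left(r/\|v\|\right)^N.
\end{equation}
\end{lem}
{\it Proof:} Put $h(w)=\Prb[\|\uZ-w\|\leq r]$. This is a nonincreasing function of $\|w\|$. Indeed, rotate $w$ onto the positive first axis and condition on $Z_2,\ldots,Z_N$. The event then confines $Z_1$ to a (possibly empty) interval of fixed length centered at $\|w\|$, and such an interval loses Gaussian mass as its center moves away from zero.

Hence $h\geq h(v)$ on the ball $\|w\|\leq\|v\|$. Exchanging integral and expectation, we get
\begin{align*}
h(v)\,\omega_N\|v\|^N&\leq\int_{\mathbb{R}^N}h(w)\,\mathrm{d}w\\
&=\E\left[\mathrm{vol}\{w:\|\uZ-w\|\leq r\}\right]=\omega_Nr^N.
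\end{align*}
{\bf Q.E.D.}

Now define
\begin{equation}
\label{eqn:delta}
\Delta_g=\frac{(\E[XV])^2}{P\,\E[V^2]},\qquad a_g=\frac{\E[XV]}{P},
\end{equation}
with $\Delta_g=0$ if $V=0$ almost surely (a.s.). The first part of the theorem reads as follows.

\begin{prop}
\label{prop:rate}
Under (C1) and (C2) with $a=a_g$, the rate
\begin{equation}
\label{eqn:gmi}
\Ig=\frac12\log\frac{1}{1-\Delta_g}\in[0,\infty]
\end{equation}
is achievable.
\end{prop}
{\it Proof:} We may assume $\Delta_g>0$, so that $a\neq0$. Let
\[
T_N=\|\uV-a\uX\|\big/\|\uV\|,
\]
with $T_N=\infty$ if $\uV=\mathbf{0}$. Given $(\uX,\uV)$, Lemma \ref{lem:ball} with $\uZ=a\uX(m)$ shows that a wrong message $m$ has $D(m)\leq D(1)$ with probability at most $(T_N)^N$. There are at most $e^{NR}$ wrong messages, so the union bound gives, for every $t>0$,
\begin{equation}
\label{eqn:finite}
\Pe\leq\Prb[T_N>t]+(e^Rt)^N.
\end{equation}
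By the law of large numbers and (\ref{eqn:delta}),
\begin{equation}
\label{eqn:limit}
T_N^2\to\frac{\E[(V-aX)^2]}{\E[V^2]}=1-\Delta_g\quad\mbox{in probability}.
\end{equation}
If $R<\Ig$, choose $t$ with $\sqrt{1-\Delta_g}<t<e^{-R}$. Both terms in (\ref{eqn:finite}) then tend to zero. {\bf Q.E.D.}

The scaling parameter need not be guessed. Inequality (\ref{eqn:finite}) holds for every $a\neq0$, and the limit of $T_N$ is smallest when $a$ is the least squares coefficient of $V$ on $X$, which is $a_g$. The ratio in (\ref{eqn:limit}) and this reading of $a_g$ also occur in \cite[Remarks 10 and 11]{kramer23}, where they are reached through the GMI formula.

\subsection{Linear and Optimal Output Processing}
\label{subsec:optimal}

Regressing $V$ on $X$ has selected $a$. Regressing $X$ on $Y$ now selects $g$, and gives the second part of the theorem.

\begin{prop}
\label{prop:optimal}
Consider either of the following classes of processing functions, with the indicated estimator $\hat{X}$:
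\begin{itemize}
\item[(i)] all linear functions, where $Y$ is a real vector with $\E[YY^T]$ finite and invertible, and $\hat{X}=\E[XY]^T\E[YY^T]^{-1}Y$;
\item[(ii)] all functions allowed by (C2), and $\hat{X}=\E[X|Y]$.
\end{itemize}
Over the class, $\Delta_g$ and $\Ig$ are maximized by $g(Y)=\hat{X}$. For this choice,
\begin{equation}
\label{eqn:optimal}
a_g=\Delta_g=\frac{\E[\hat{X}^2]}{P},\quad
\Ig=\frac12\log\frac{P}{\E[(X-\hat{X})^2]}.
\end{equation}
\end{prop}
{\it Proof:} The estimator $\hat{X}$ belongs to the class, and every $V=g(Y)$ in the class satisfies
\begin{equation}
\label{eqn:orth}
\E[XV]=\E[\hat{X}V].
\end{equation}
This follows from $\E[\hat{X}Y]=\E[XY]$ in case (i), and by conditioning on $Y$ in case (ii). The Cauchy--Schwarz inequality therefore gives $\Delta_g\leq\E[\hat{X}^2]/P$. For $V=\hat{X}$, (\ref{eqn:orth}) reads $\E[X\hat{X}]=\E[\hat{X}^2]$. Thus $a_g=\Delta_g=\E[\hat{X}^2]/P$, and $\E[(X-\hat{X})^2]=P(1-\Delta_g)$. {\bf Q.E.D.}

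In case (ii), $\hat{X}$ has mean zero and its mean squared error is $\mathsf{mmse}$. So the optimal scaling parameter and rate are
\begin{equation}
a=\frac{\mathrm{var}\,\E[X|Y]}{P},\qquad
I_{\mathrm{GMI},\mathrm{MMSE}}=\frac12\log\frac{P}{\mathsf{mmse}}.
\end{equation}
This completes the proof of \cite[Props. 1--3]{zwsl}.

\subsection{Tightness of the Rate Formula}
\label{subsec:converse}

We next show that $\Ig$ is the exact threshold of the ensemble when $a$ is chosen freely. Proposition \ref{prop:optimal} thus optimizes the true performance under (C1) and (C2). The tool is another volume comparison.

\begin{lem}
\label{lem:cone}
Let $\uZ$ be as in Lemma \ref{lem:ball}, with $N\geq2$. For every $v\in\mathbb{R}^N$ and $0<c<1$,
\begin{equation}
\label{eqn:cone}
\Prb\left[\langle\uZ,v\rangle\geq c\|\uZ\|\|v\|\right]\geq\frac{c}{2N}(1-c^2)^{(N-1)/2}.
\end{equation}
\end{lem}
{\it Proof:} The case $v=\mathbf{0}$ is trivial. Otherwise, since the direction of $\uZ$ is uniform, the probability is the fraction of the unit ball occupied by the sector $\langle z,v\rangle\geq c\|z\|\|v\|$. This sector contains the cone with apex $\mathbf{0}$, axis along $v$, height $c$, and base radius $\sqrt{1-c^2}$. The cone has volume $c\,\omega_{N-1}(1-c^2)^{(N-1)/2}/N$, while the unit ball fits in a cylinder of volume $2\omega_{N-1}$. {\bf Q.E.D.}

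\begin{prop}
\label{prop:converse}
Under (C1) and (C2), for every $g$, every $a$, and every $R>\Ig$, we have $\Pe\to1$.
\end{prop}
{\it Proof:} If $a=0$ or $V=0$ a.s., the decoder ignores the output and $\Pe=1-1/M$. Otherwise we may assume $a>0$, replacing $(g,a)$ by $(-g,-a)$ if necessary. Since $R>\Ig$, there is a $c$ with
\[
\sqrt{\Delta_g}<c<1,\qquad e^R\sqrt{1-c^2}>1.
\]

Let $J$ be the first index $m\geq2$ maximizing $\langle\uX(m),\uV\rangle/\|\uX(m)\|$, and write $\uZ=\uX(J)$. With $q_N$ denoting the right side of (\ref{eqn:cone}), the event
\begin{equation}
\label{eqn:aligned}
\langle\uZ,\uV\rangle\geq c\|\uZ\|\|\uV\|
\end{equation}
fails with probability at most $(1-q_N)^{M-1}$. This tends to zero, because $(M-1)q_N\to\infty$.

The index $J$ depends only on $\uV$ and the directions of the wrong codewords. The lengths of those codewords are i.i.d. and independent of these data. Hence $\|\uZ\|$ has the law of $\|\uX(2)\|$, and $\|\uZ\|^2/N\to P$ in probability. On the event (\ref{eqn:aligned}),
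\begin{align*}
\frac{D(1)-D(J)}{N}\geq{}&a^2\,\frac{\|\uX\|^2-\|\uZ\|^2}{N}\\
&+2a\,\frac{c\|\uZ\|\|\uV\|-\langle\uX,\uV\rangle}{N}.
\end{align*}
The right side converges in probability to
\[
2a\left(c\sqrt{P\,\E[V^2]}-\E[XV]\right),
\]
which is positive since $c>\sqrt{\Delta_g}$. So $D(J)<D(1)$ with probability tending to one. {\bf Q.E.D.}

\section{Discussion on Extensions}
\label{sec:extensions}

Inequality (\ref{eqn:finite}) only requires the wrong codewords to be independent of $(\uX,\uV)$. The channel law enters through the single limit (\ref{eqn:limit}), so other models need little further work.

\subsection{Channels with Memory}

Group the symbols into super symbols of length $S$, as in \cite[Sec. IV-A]{zwsl}. In (C1), take $\lceil e^{NSR}\rceil$ codewords in $\mathbb{R}^{NS}$. In (C2), let $g$ map each output super symbol into $\mathbb{R}^S$. The proof of \cite[Prop. 6]{zwsl} invokes the law of large numbers for the successive input-output pairs of super symbols, and we make the same assumption. It holds, for example, when these pairs form a stationary ergodic sequence. Write $(X^S,Y^S)$ for one pair, and put
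\[
\hat{X}^S=\E[X^S|Y^S],\qquad
\mathsf{mmse}_S=\frac1S\,\E\big[\|X^S-\hat{X}^S\|^2\big].
\]

\begin{prop}
\label{prop:memory}
With $g(Y^S)=\hat{X}^S$ and $a=1-\mathsf{mmse}_S/P$, the rate $\frac12\log(P/\mathsf{mmse}_S)$ is achievable. In particular, if $\mathsf{mmse}_S\to\mathsf{mmse}$ as $S\to\infty$, then every rate below $\frac12\log(P/\mathsf{mmse})$ is achievable with $S$ large enough.
\end{prop}
{\it Proof:} We may assume $a>0$. Conditioning on $Y^S$ gives $\E[\langle X^S,\hat{X}^S\rangle]=\E[\|\hat{X}^S\|^2]=aSP$. Hence $T_N^2$ converges in probability to
\[
\frac{\E[\|\hat{X}^S-aX^S\|^2]}{\E[\|\hat{X}^S\|^2]}=1-a=\frac{\mathsf{mmse}_S}{P}.
\]
Now apply (\ref{eqn:finite}) in dimension $NS$. {\bf Q.E.D.}

\subsection{Channels with Complex Inputs}

Let $X\sim\mathcal{CN}(0,P)$, and let $g$ and $a\neq0$ be complex. A scaled wrong codeword is a white Gaussian vector in $\mathbb{C}^N=\mathbb{R}^{2N}$, so the last term of (\ref{eqn:finite}) becomes $(e^Rt^2)^N$. With $a=\E[X^*V]/P$, the limit of $T_N^2$ is again $1-\Delta_g$, where now $\Delta_g=|\E[X^*V]|^2/(P\,\E[|V|^2])$. The rate $-\log(1-\Delta_g)$ is therefore achievable. By the argument for Proposition \ref{prop:optimal}, its maximum is $\log(P/\mathsf{mmse})$, attained at $V=\E[X|Y]$.

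\section{Conclusion}
\label{sec:conclusion}

The main theorem of \cite{zwsl} follows from a comparison of two balls, the law of large numbers, and least squares. Comparing a cone with a cylinder shows that its rate cannot be exceeded within the ensemble.

The argument has a definite scope. Lemma \ref{lem:ball} gives the exact rate at the optimal scaling parameter, which is all that the theorem requires. For another fixed $a$, such as one learnt from data, (\ref{eqn:finite}) remains valid but may give less than the GMI in \cite[Prop. 4]{zwsl}. Also, the output-dependent scaling of \cite{wang22,liu26}, whose scalar form Kramer's argument does cover, turns the decoding balls into ellipsoids. We have not treated that case.

\section*{Appendix: The Variational Expression}

Propositions \ref{prop:rate} and \ref{prop:converse} identify $\Ig$ operationally. The GMI is also commonly written as the supremum over $a\in\mathbb{R}$ and $\theta<0$ of
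\[
F(a,\theta)=\theta\,\E[(V-aX)^2]-\E\left[\log\E\big[e^{\theta(V-aX')^2}\big|V\big]\right],
\]
where $X'\sim\mathcal{N}(0,P)$ is independent of $V$. For completeness we check that this supremum equals (\ref{eqn:gmi}). The check completes a square as in \cite[Sec. I-D]{kramer23}, and we claim no novelty for it.

Put $s=-1/(2\theta)$ and $u=s+a^2P$. Convolving two Gaussian laws shows that the inner expectation is $\sqrt{s/u}\,e^{-V^2/(2u)}$. Hence
\begin{align*}
2F&=\log\frac us+\frac{\E[V^2]}{u}-\frac{\E[(V-aX)^2]}{s}\\
&=\log\frac us+1-\frac us\cdot\frac{\E[(X-aPV/u)^2]}{P}.
\end{align*}
The last fraction is at least $1-\Delta_g$, since $\min_b\E[(X-bV)^2]=P(1-\Delta_g)$. For $\Delta_g<1$, applying $\log z\leq z-1$ to $z=(1-\Delta_g)u/s$ gives $F\leq\Ig$. Equality holds at $a=a_g$ and $s=(1-\Delta_g)\E[V^2]$, where $u=\E[V^2]$; if $V=0$ a.s., take $a=0$ and any $s>0$. For $\Delta_g=1$ we have $V=a_gX$ a.s., and $F(a_g,\theta)\to\infty$ as $s\to0$.

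\end{document}
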